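\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\tr{\operatorname{tr}}
\def\Proj{{\rm Proj}}

\title{With enough columns, a split feasibility algorithm factorizes every completely positive matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A completely positive matrix $G=BB^T$ can be factorized by searching for an orthogonal matrix $Q$ with $BQ\ge0$. Chen, Pong, Tan and Zeng treated this search as a nonconvex split feasibility problem and proved that their algorithm clusters at stationary points. We ask whether it finds an actual factorization once the number $r$ of columns of $B$ is large. We show that it does for every completely positive matrix, including those on the boundary of the cone. Under an explicit bound on the stepsizes, and for all large $r$, the iterates started at a random orthogonal matrix converge to an exact factorization with probability at least $1-e^{-cr}$. If $G$ is positive definite but not completely positive, the limit yields a separating copositive matrix. The rate of convergence is independent of $r$, and is linear for almost every completely positive matrix. All this holds although non-global local minimizers can persist for every $r$. The main tool is a Kurdyka--{\L}ojasiewicz inequality whose constants do not depend on $r$. The threshold on $r$ depends on $G$ and is not explicit.
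\end{abstract}

\section{Introduction}

A matrix $G\in\R^{n\times n}$ is completely positive if $G=XX^T$ for an entrywise nonnegative matrix $X$, and the factorization problem asks for such an $X$. Deciding whether one exists is NP-hard \cite{DG}. There are methods with global guarantees, based on moment relaxations \cite{Nie} or on a simplex-type walk \cite{DSV}, but large instances are usually solved by local search.

Groetzner and D\"ur \cite{GD} proposed to start from any factorization $G=BB^T$ with $B\in\R^{n\times r}$ and to look for an orthogonal $Q$ with $BQ\ge0$. Chen, Pong, Tan and Zeng \cite{CPTZ} recognized this as a split feasibility problem and applied their nonconvex extension of the CQ algorithm to it. Other local methods have followed \cite{BN,LY,ZL}. As far as we know, the guarantees for these methods are of two kinds: the iterates approach stationary points, or they converge to a solution when started near one.

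The methods do much better than this in practice. In \cite[Tables 2 and 3]{CPTZ}, the algorithm factorizes every test matrix from the first random initial point. The number $r$ enters the theory only through feasibility, which requires it to be at least the completely positive rank of $G$. In this paper, we ask whether it has a second role:
\begin{quote}
\emph{Given a completely positive matrix, does the algorithm of \cite{CPTZ} factorize it from a random initial point, provided that $r$ is large enough?}
\end{quote}
Theorem~\ref{thm:main} gives a positive answer. It needs no interiority, uniqueness or nondegeneracy assumption on $G$, and it allows any closed convex semialgebraic cone in place of the nonnegative orthant. When $\tr G\le2\lambda_{\max}(G)$, it covers every stepsize permitted in the constant stepsize algorithm of \cite{CPTZ}. The result cannot be obtained by ruling out spurious local minimizers: we exhibit a $6\times6$ matrix that has them for every $r\ge6$.

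The closest earlier work concerns neural networks and optimization over measures. Chizat and Bach \cite{CB} studied gradient flows of infinitely many particles for positively homogeneous models. Under a Sard-type condition, they showed that \emph{if} the flow from a well spread initial distribution converges, then its limit is a global minimizer. We borrow their mechanism: at a suboptimal limit, the particles in some open cone would grow without bound. In their theorem convergence is a hypothesis, and the conclusion for finitely many particles is approximate. Chizat \cite{Ch} obtained exact convergence with finitely many particles, assuming a unique nondegenerate sparse minimizer and positions that move much more slowly than the weights.

We need none of these hypotheses, because of the following observation. The objective value and the norm of the Riemannian gradient are determined by finitely many moments of the columns. By Carath\'eodory's theorem, both can be reproduced with $n(2n+1)$ columns. One finite-dimensional Kurdyka--{\L}ojasiewicz (KL) inequality therefore serves for all $r$, and also for a continuum of columns. It proves that the continuum iteration converges. It also isolates the optimal value from all other stationary values, uniformly in $r$, which turns approximate optimality into exact optimality. A second ingredient deals with the projection onto the orthogonal group, which couples the columns. We show that each iteration nevertheless moves all columns by a single homeomorphism of $\R^n$.

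Section~\ref{sec2} collects notation and known facts. Section~\ref{sec3} states the main theorem and rewrites the algorithm in a form that does not involve $r$. The uniform KL inequality is proved in Section~\ref{sec4}, and the main theorem in Section~\ref{sec5}. Section~\ref{sec6} shows that several parts of the theorem cannot be strengthened.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean, Frobenius (Hilbert--Schmidt) and $L^2$ norms, and $\|\cdot\|_2$ for the operator norm. For a closed set $S$, the symbols $d(\cdot,S)$, $\Proj_S$, $\delta_S$ and $N_S$ denote the distance, the projection, the indicator function and the limiting normal cone. The limiting subdifferential is denoted by $\partial$.

\begin{definition}[{\bf KL exponent}]
A proper closed function $h$ has KL exponent $\theta\in[0,1)$ at $\bar x\in{\rm dom}\,\partial h$ if there are $c_0,\epsilon>0$ such that $d(0,\partial h(x))\ge c_0(h(x)-h(\bar x))^\theta$ for all $x$ with $\|x-\bar x\|<\epsilon$ and $0<h(x)-h(\bar x)<\epsilon$.
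\end{definition}

A proper closed semialgebraic function has a KL exponent at every point of ${\rm dom}\,\partial h$; see \cite[Section 4.3]{ABRS}. We use this fact in a standard uniform form (compare \cite[Lemma 6]{BST}).

\begin{lemma}\label{lem:KL}
Let $h$ be proper, closed and semialgebraic, let $S\subseteq{\rm dom}\,\partial h$ be a compact set on which $h$ is continuous, and let $v\in\R$. Then there are $c_0,\epsilon>0$ and $\theta\in[\frac12,1)$ such that
\[
d(0,\partial h(x))\ge c_0(h(x)-v)^\theta\quad\mbox{whenever }x\in S\mbox{ and }0\le h(x)-v\le\epsilon .
\]
If $h$ has exponent $\frac12$ at every point of $S\cap\{h=v\}$, one can take $\theta=\frac12$.
\end{lemma}
\begin{proof}
Cover $S\cap\{h=v\}$ by finitely many open balls as in the definition. By compactness, they cover $S\cap\{v\le h\le v+\epsilon\}$ for all small $\epsilon\le1$. Take the smallest of the constants and the largest of the exponents, raised to $\frac12$ if necessary.
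\end{proof}

The projections of a square matrix $Y$ onto the orthogonal group are the factors $O$ in its polar decompositions $Y=HO$, $H\succeq0$. If $Y=HO$ and $\tilde Y=\tilde H\tilde O$ with $H,\tilde H\succeq\sigma I$, then
\begin{equation}\label{polar}
\sigma\|O-\tilde O\|\le\|Y-\tilde Y\|;
\end{equation}
see \cite{Li}. Indeed, $\langle Y,O-\tilde O\rangle=\frac12\tr[H(O-\tilde O)(O-\tilde O)^T]\ge\frac\sigma2\|O-\tilde O\|^2$, and one adds the same inequality with the roles exchanged.

Finally, $\nu$ is the standard Gaussian measure on $\R^n$, and $d_W$ is the quadratic Wasserstein distance, that is, the least $L^2$ distance between two random vectors with the given laws. Convergence in $d_W$ is equivalent to weak convergence together with convergence of second moments \cite[Theorem 6.9]{Vil}. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $s$ with probability at most $e^{-s^2/(2\ell^2)}$; see \cite{Led}.

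\section{Problem statement and a reformulation on $L^2$}\label{sec3}

Throughout, $G\in\R^{n\times n}$ is a nonzero positive semidefinite matrix, $\lambda:=\lambda_{\max}(G)$, and $K\subseteq\R^n$ is a nonempty closed convex semialgebraic cone. We call $G$ \emph{completely positive over $K$} if $G=XX^T$ for a matrix $X$ whose columns lie in $K$. The usual notion corresponds to $K=\R^n_+$.

For $r\ge n$, let $C_r$ be the set of $r\times r$ orthogonal matrices, and let $D_r$ be the set of $n\times r$ matrices with columns in $K$. Given $B\in\R^{n\times r}$ with $BB^T=G$, the split feasibility problem is to find $Q\in C_r$ with $BQ\in D_r$. The approach of \cite{CPTZ} is to minimize
\[
F_r(Q):=\tfrac12d^2(BQ,D_r)+\delta_{C_r}(Q)
\]
by the iteration
\begin{equation}\label{alg}
Q^{t+1}\in\Proj_{C_r}\Big(Q^t-\frac1{L_t}B^T\big[BQ^t-\Proj_{D_r}(BQ^t)\big]\Big),\qquad L_t\in[L_-,L_+].
\end{equation}
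We allow $L_t$ to be chosen in any way, possibly depending on the iterates. Thus \eqref{alg} includes the constant stepsize algorithm ${\sf SpFeas}_{\rm DC}$ of \cite{CPTZ}. It also includes the linesearch algorithm ${\sf SpFeas}_{{\rm DC}_{\sf ls}}$ with $L_{\min}=L_-$, whose accepted parameters are bounded independently of $r$ by \cite[Proposition 2]{CPTZ}.

Define $f:\R^n\to\R$, and the best value attainable with any number of columns, by
\[
f(x):=\tfrac12d^2(G^{1/2}x,K),\qquad
F^*:=\inf\big\{\tfrac12d^2(X,D_m):\ m\ge n,\ X\in\R^{n\times m},\ XX^T=G\big\}.
\]
Our standing assumption on the stepsizes is
\begin{equation}\label{step}
L_->\lambda\quad\mbox{and}\quad L_-^2>2\lambda\int f\,d\nu .
\end{equation}

\begin{remark}
For $K=\R^n_+$ we have $\int f\,d\nu=\frac14\tr G$. So if $\tr G\le2\lambda$, then \eqref{step} is just the condition $L_->\lambda$ of ${\sf SpFeas}_{\rm DC}$. The $5\times5$ test matrices in \cite[Section 6.1]{CPTZ} satisfy $\tr G\le2\lambda$. So do the random test matrices there, with probability tending to one as $n\to\infty$.
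\end{remark}

\begin{theorem}[{\bf Convergence to a global minimizer}]\label{thm:main}
Assume \eqref{step}. There are $r_1,c,c',\alpha>0$, depending only on $G$, $K$ and $L_\pm$, with the following property. Let $r\ge r_1$, let $B\in\R^{n\times r}$ satisfy $BB^T=G$, and let $Q^0$ be uniformly distributed on $C_r$. Then, with probability at least $1-e^{-cr}$, the following statements hold for every choice of $\{L_t\}$ in \eqref{alg}.
\begin{enumerate}[{\rm (i)}]
\item The sequence $\{Q^t\}$ converges to some $Q^*$ with $F_r(Q^*)=F^*$, and $\|Q^t-Q^*\|\le c't^{-\alpha}$ for all $t\ge1$.
\item If $G$ is completely positive over $K$, then $X:=BQ^*$ has its columns in $K$ and $XX^T=G$.
\item If $G$ is positive definite and not completely positive over $K$, then, with $X:=BQ^*$,
\[
M:=(\Proj_{D_r}(X)-X)X^TG^{-1}
\]
is symmetric, $x^TMx\ge0$ for all $x\in K$, and $\langle M,G\rangle<0$.
\item Let $K=\R^n_+$. For all completely positive $G$ outside a set of Lebesgue measure zero in the space of symmetric matrices, $\|Q^t-Q^*\|\le c'\sigma^t$ for all $t$, with $\sigma\in(0,1)$ independent of $r$.
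\end{enumerate}
\end{theorem}

The random initial points in \cite{CPTZ} are projections of Gaussian matrices onto $C_r$, and so have the distribution required here.

\subsection{The iteration on frames}

The function $f$ is convex, semialgebraic, continuously differentiable and positively homogeneous of degree two. Its gradient $\nabla f(x)=G^{1/2}[G^{1/2}x-\Proj_K(G^{1/2}x)]$ is positively homogeneous of degree one and $\lambda$-Lipschitz, and
\begin{equation}\label{fprop}
\langle\nabla f(x),x\rangle=2f(x),\qquad\|\nabla f(x)\|^2\le2\lambda f(x).
\end{equation}

Write $B=G^{1/2}R$ with $RR^T=I_n$. For $Q\in C_r$ put $U:=RQ$, with columns $u_j$, and let $W$ have columns $\nabla f(u_j)$. Then $F_r(Q)=\sum_jf(u_j)$ and $\partial F_r(Q)=R^TW+\{QS:S=S^T\}$. Hence $d(0,\partial F_r(Q))=\frac12\|U^TW-W^TU\|$. The matrix projected in \eqref{alg} is $Q(I-L^{-1}U^TW)$. One step therefore replaces $Q$ by $QO$ and $U$ by $UO$, where $O$ is an orthogonal polar factor of $I-L^{-1}U^TW$.

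These formulas make sense when the columns are indexed by any measure space $(\Omega,\mu)$. To $u\in L^2(\mu;\R^n)$ we associate the operators $U,W:L^2(\mu)\to\R^n$ given by
\[
Uh:=\int hu\,d\mu,\qquad Wh:=\int h\,\nabla f(u)\,d\mu .
\]
The correspondence $u\leftrightarrow U$ is a linear bijection onto the bounded operators, and $\|U\|=\|u\|$.

\begin{definition}[{\bf Frames}]
We call $u$ a \emph{frame} if $UU^*=\int uu^T\,d\mu=I_n$. For a frame, we set
\[
\F(u):=\int f(u)\,d\mu,\qquad g(u):=\tfrac12\|U^*W-W^*U\|.
\]
\end{definition}

Every frame has $\|u\|^2=n$. Since $|f(x)-f(y)|\le\frac\lambda2(\|x\|+\|y\|)\|x-y\|$, two frames on the same space satisfy
\begin{equation}\label{Flip}
|\F(u)-\F(\tilde u)|\le\lambda\sqrt n\,\|u-\tilde u\|.
\end{equation}
By \eqref{step}, we may fix $\bar F>\int f\,d\nu$ with $\kappa:=\sqrt{2\lambda\bar F}/L_-<1$. Call a frame \emph{admissible} if $\F(u)\le\bar F$. For such a frame, $\|W\|\le\kappa L_-$ by \eqref{fprop}. Given $L\in[L_-,L_+]$, we define the next frame $u^+$ and the steplength $s$ by
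\begin{equation}\label{L2step}
Y:=I-L^{-1}U^*W=HO,\qquad U^+:=UO,\qquad s:=\|O-I\|,
\end{equation}
where $Y=HO$ is the polar decomposition. It is unique because $\|Y-I\|\le\kappa$, and $(1-\kappa)I\preceq H\preceq2I$. The operators $Y$, $H$ and $O$ preserve the finite-dimensional space ${\rm ran}\,U^*+{\rm ran}\,W^*$ and equal the identity on its orthogonal complement. Facts about matrices, such as \eqref{polar}, thus apply to them.

For the counting measure on $\{1,\dots,r\}$, the step \eqref{L2step} is \eqref{alg}, and $s=\|Q^{t+1}-Q^t\|$. We can also pass from one space to another. Let $\iota:L^2(\mu)\to L^2(\mu')$ be an isometry of the form $\iota h=b\,(h\circ\pi)$, where $b>0$ is a constant and $\pi:\Omega'\to\Omega$. By homogeneity, the frame $\iota u$ has the operators $U\iota^*$ and $W\iota^*$, so its polar factor is $\iota O\iota^*+I-\iota\iota^*$. Consequently,
\begin{equation}\label{invariance}
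\F(\iota u)=\F(u),\qquad(\iota u)^+=\iota(u^+).
\end{equation}

\begin{lemma}\label{lem:step}
Let $u$ be admissible, and put $a:=(L_--\lambda)/2$ and $\Gamma:=3/(1-\kappa)$. Then:
\begin{enumerate}[{\rm (i)}]
\item $\|u^+-u\|\le s$ and $\F(u^+)\le\F(u)-as^2$. In particular, $u^+$ is admissible.
\item $g(u)\le2L_+s$.
\item If $\tilde u$ is an admissible frame on the same space and $\tilde u^+$ is computed with $\tilde L\in[L_-,L_+]$, then $\|u^+-\tilde u^+\|\le\Gamma\big(\|u-\tilde u\|+|L-\tilde L|/L_-\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|u^+-u\|=\|U(O-I)\|\le s$. Expanding $\|O-Y\|^2\le\|I-Y\|^2$ gives $\langle U^*W,O-I\rangle\le-\frac L2s^2$. Since $\nabla f$ is $\lambda$-Lipschitz,
\[
\F(u^+)\le\F(u)+\langle W,U(O-I)\rangle+\tfrac\lambda2s^2\le\F(u)-\tfrac{L-\lambda}2s^2,
\]
which proves (i). For (ii), note that
\[
2g(u)/L=\|Y-Y^*\|=\|H(O-I)-(O-I)^*H\|\le4s .
\]
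For (iii), the bounds $\|W\|\le L_-$ and $\|W-\tilde W\|\le\lambda\|u-\tilde u\|$ give
\[
\|Y-\tilde Y\|\le|L^{-1}-\tilde L^{-1}|\,\|W\|+\tilde L^{-1}\big(\|U-\tilde U\|\,\|W\|+\|W-\tilde W\|\big)\le\frac{|L-\tilde L|}{L_-}+2\|u-\tilde u\|.
\]
Now use $\|u^+-\tilde u^+\|\le\|u-\tilde u\|+\|O-\tilde O\|$ and \eqref{polar}.
\end{proof}

\subsection{The motion of a single column}

The next proposition describes what one step does to each column. It will ensure that the columns never vacate an open set in finitely many steps.

\begin{proposition}[{\bf The column map}]\label{prop:map}
Let $u$ be admissible. With the notation of \eqref{L2step}, define the $n\times n$ matrices $A_1:=U(I+H)^{-1}U^*$ and $A_2:=U(I+H)^{-1}OU^*$, and the map
\[
\Phi(x):=A_1\big(x-L^{-1}\nabla f(x)\big)+A_2x .
\]
Then $u^+=\Phi\circ u$, and $\Phi$ is a positively homogeneous homeomorphism of $\R^n$ onto itself.
\end{proposition}
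\begin{proof}
Let $P:=I-U^*U$ be the orthogonal projection onto $\ker U$. Since $PY=P$, we have $O^*HP=Y^*P=P$, that is,
\begin{equation}\label{HP}
HP=OP .
\end{equation}
Put $V:=U-L^{-1}W$. Then $U^*V=Y-P$, and so
\[
U^*V+OU^*U=HO-P+O-OP=(I+H)(O-P).
\]
Multiplying on the left by $U(I+H)^{-1}$ gives $A_1V+A_2U=UO$. This says that $u^+=\Phi\circ u$.

We next show that $\Phi$ is injective. Suppose that $\Phi(x)=\Phi(x')$, and set
\[
p:=x-x',\qquad q:=p-L^{-1}[\nabla f(x)-\nabla f(x')],\qquad z:=(I+H)^{-1}(U^*q+OU^*p).
\]
Then $Uz=A_1q+A_2p=0$, so $Hz=Oz$ by \eqref{HP}. The definition of $z$ now reads
\begin{equation}\label{Oz}
O(z-U^*p)=U^*q-z .
\end{equation}
As $z$ is orthogonal to the range of the isometry $U^*$, taking norms gives $\|p\|=\|q\|$. On the other hand, $\nabla f$ is $\frac1\lambda$-cocoercive, being the $\lambda$-Lipschitz gradient of a convex function. Hence
\[
\|q\|^2\le\|p\|^2-\frac1L\Big(\frac2\lambda-\frac1L\Big)\|\nabla f(x)-\nabla f(x')\|^2,
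\]
which forces $q=p$. By \eqref{Oz}, the vector $y:=z-U^*p$ then satisfies $Oy=-y$. Thus
\[
(1-\kappa)\|y\|^2\le\langle y,Yy\rangle=-\langle y,Hy\rangle\le0 .
\]
It follows that $y=0$ and $p=-Uy=0$.

Finally, $\Phi$ is continuous and injective, so it is an open map by invariance of domain. Its range is an open cone containing the origin, and is therefore $\R^n$.
\end{proof}

\section{A KL inequality independent of the number of columns}\label{sec4}

In this section, $r_0:=n(2n+1)$, and $F_{r_0}$ is formed with the matrix $B_0:=[G^{1/2}\ \ 0]\in\R^{n\times r_0}$.

\begin{lemma}\label{lem:car}
For every frame $u$, on any measure space, there is $Q\in C_{r_0}$ with
\[
F_{r_0}(Q)=\F(u)\quad\mbox{and}\quad d(0,\partial F_{r_0}(Q))=g(u).
\]
\end{lemma}
\begin{proof}
Put $z(x):=(x,\nabla f(x))\in\R^{2n}$. The matrix $\int z(u)z(u)^T\,d\mu$ has the blocks $UU^*$, $UW^*$, $WU^*$ and $WW^*$. It determines $\F(u)$ and $g(u)$, because
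\begin{equation}\label{moments}
2\F(u)=\tr(WU^*),\qquad2g(u)^2=\tr(WW^*)-\tr\big[(WU^*)^2\big].
\end{equation}
The set $\{z(x)z(x)^T:\|x\|=1\}$ is compact and its elements have trace at least one, so the convex cone it generates is closed. By homogeneity, this cone contains every $z(x)z(x)^T$, and hence it contains the integral. The symmetric $2n\times2n$ matrices form a space of dimension $r_0$. By Carath\'eodory's theorem for cones, there are $x_1,\dots,x_{r_0}\in\R^n$ with
\[
\int z(u)z(u)^T\,d\mu=\sum_{j=1}^{r_0}z(x_j)z(x_j)^T ;
\]
here the weights have been absorbed into the $x_j$, again by homogeneity. In particular, the matrix $[x_1\ \cdots\ x_{r_0}]$ has orthonormal rows. Any $Q\in C_{r_0}$ having it as its first $n$ rows is as required.
\end{proof}

Every $X\in\R^{n\times m}$ with $m\ge n$ and $XX^T=G$ has the form $G^{1/2}U$ with $UU^T=I$. So Lemma~\ref{lem:car} shows that
\begin{equation}\label{Fstar}
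F^*=\min F_{r_0}=\min\{\F(u):u\mbox{ is a frame on some measure space}\}.
\end{equation}
In particular, $F^*=0$ if and only if $G$ is completely positive over $K$.

\begin{theorem}[{\bf Uniform KL inequality}]\label{thm:KL}
For every $v\in\R$ there are $c_0,\epsilon>0$ and $\theta\in[\frac12,1)$, depending only on $G$, $K$ and $v$, such that
\[
g(u)\ge c_0(\F(u)-v)^\theta
\]
for every frame $u$, on any measure space, with $0\le\F(u)-v\le\epsilon$. If $F_{r_0}$ has KL exponent $\frac12$ at every point where it equals $v$, one can take $\theta=\frac12$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:KL} with $h=F_{r_0}$ and $S=C_{r_0}$, and use Lemma~\ref{lem:car}.
\end{proof}

The usual finite length argument \cite{AB,ABRS} now works on every measure space, with the same constants.

\begin{corollary}[{\bf Finite length}]\label{cor:length}
Let $\{u^t\}$ be generated by \eqref{L2step} from an admissible frame, with parameters $L_t\in[L_-,L_+]$ and steplengths $s_t$. Let $v\le\inf_t\F(u^t)$, let $c_0,\epsilon,\theta$ be as in Theorem~\ref{thm:KL}, and put $\Delta_t:=\F(u^t)-v$. Whenever $\Delta_t\le\epsilon$,
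\begin{equation}\label{rates}
\Delta_{t+1}\le\Delta_t-c_1\Delta_t^{2\theta}\quad\mbox{and}\quad\sum_{k\ge t}s_k\le c_2\Delta_t^{1-\theta},
\end{equation}
where $c_1:=ac_0^2/(4L_+^2)$ and $c_2:=2L_+/(ac_0(1-\theta))$. Moreover, $s_t\to0$, and $\{u^t\}$ converges in $L^2$ to an admissible frame $u^\infty$ with $g(u^\infty)=0$.
\end{corollary}
\begin{proof}
For $k\ge t$, Lemma~\ref{lem:step} and Theorem~\ref{thm:KL} give $\Delta_k-\Delta_{k+1}\ge as_k^2$ and $2L_+s_k\ge c_0\Delta_k^\theta$. The first inequality in \eqref{rates} follows. If $\Delta_k>0$, concavity gives
\[
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}as_k^2\ge s_k/c_2 ,
\]
while $s_k=0$ if $\Delta_k=0$. Summing proves the second inequality. With $v=\lim_t\F(u^t)$ it shows that $\sum_ts_t<\infty$, so $\{u^t\}$ is a Cauchy sequence. The properties of the limit follow by continuity and from Lemma~\ref{lem:step}(ii).
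\end{proof}

\section{Convergence to global minimizers}\label{sec5}

\subsection{A continuum of columns}

The next proof adapts the growth argument of Chizat and Bach \cite{CB} to our constrained, discrete-time iteration. Corollary~\ref{cor:length} supplies the convergence that they assume.

\begin{theorem}[{\bf Initial frames with full support}]\label{thm:inf}
Let $u^0$ be an admissible frame on a probability space, and suppose that its law gives positive mass to every nonempty open subset of $\R^n$. Then $\F(u^t)\to F^*$ for every choice of $L_t\in[L_-,L_+]$. Moreover, there is a symmetric matrix $\Sigma$ with
\begin{equation}\label{dual}
\tr\Sigma=2F^*\quad\mbox{and}\quad f(x)\ge\tfrac12x^T\Sigma x\ \mbox{ for all }x\in\R^n .
\end{equation}
\end{theorem}
\begin{proof}
Let $U$ and $W$ be the operators of the limit $u^\infty$, and put $\Sigma:=UW^*$. Since $g(u^\infty)=0$, we have $U^*W=W^*U$. Hence $W=\Sigma U$ and $\Sigma^T=WU^*=\Sigma$. Also $\|\Sigma\|_2\le\kappa L_-<L_-$, and $\tr\Sigma=2\F(u^\infty)$ by \eqref{moments}. Define
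\[
\phi(x):=f(x)-\tfrac12x^T\Sigma x .
\]
It suffices to prove that $\phi\ge0$. Indeed, integrating this inequality gives $\F(u)\ge\frac12\tr\Sigma=\F(u^\infty)$ for every frame $u$, so that $\F(u^\infty)=F^*$ by \eqref{Fstar}.

We first find the limiting form of the column map $\Phi_t$ of step $t$. Since $u^t\to u^\infty$ and $O_t\to I$, the operators $H_t=Y_tO_t^*$ satisfy $\|H_t-(I-L_t^{-1}U^*\Sigma U)\|\to0$. So both matrices $A_1$ and $A_2$ of step $t$ equal $(2I-L_t^{-1}\Sigma)^{-1}+o(1)$. It follows that
\begin{equation}\label{limitmap}
\sup_{\|x\|=1}\|\Phi_t(x)-x-p_t(x)\|\to0,\qquad\mbox{where }p_t(x):=-(2L_tI-\Sigma)^{-1}\nabla\phi(x).
\end{equation}
Let $\|x\|=1$ and $p=p_t(x)$. We have $L_tI\preceq2L_tI-\Sigma\preceq3L_tI$ and $\|\nabla\phi(x)\|\le2L_-$. Hence
\begin{equation}\label{pbounds}
\|\nabla\phi(x)\|/(3L_+)\le\|p\|\le2,\qquad\|x+p\|^2\le1+4\|p\|.
\end{equation}
Since $\nabla f$ is $\lambda$-Lipschitz, we also have
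\begin{equation}\label{phidescent}
\phi(x+p)\le\phi(x)-p^T(2L_tI-\Sigma)p+\tfrac12p^T(\lambda I-\Sigma)p\le\phi(x)-L_-\|p\|^2 .
\end{equation}

Suppose to the contrary that $\phi$ takes a negative value. Apply Lemma~\ref{lem:KL} to $h=-\phi$ on the unit sphere, with $v=0$, and call the resulting constants $\hat c,\hat\epsilon,\hat\theta$. At unit vectors with $\phi(x)<-\hat\epsilon$, the identity $\langle\nabla\phi(x),x\rangle=2\phi(x)$ gives $\|\nabla\phi(x)\|\ge2\hat\epsilon$. Thus, for all small $\eta>0$,
\[
\|\nabla\phi(x)\|\ge\hat c\eta^{\hat\theta}\quad\mbox{whenever }\|x\|=1\mbox{ and }\phi(x)\le-\eta .
\]
Put $\rho:=\hat c\eta^{\hat\theta}/(3L_+)$ and $\psi(x):=\phi(x)+\eta\|x\|^2$. Because $\hat\theta<1$, we can fix $\eta$ so small that, in addition, $L_-\rho\ge8\eta$ and the open cone $\{\psi<0\}$ is nonempty. For a unit vector $x$ with $\psi(x)\le0$, \eqref{pbounds} and \eqref{phidescent} give $\|p\|\ge\rho$ and
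\[
\psi(x+p)\le\psi(x)-\|p\|\,(L_-\|p\|-4\eta)\le\psi(x)-4\eta\rho .
\]
The function $\psi$ is uniformly continuous on bounded sets, and $\psi(x)\ge-\frac12L_-\|x\|^2$. By \eqref{limitmap} and homogeneity, there is thus $t_0$ such that, for all $t\ge t_0$ and all $x$ with $\psi(x)\le0$,
\[
\psi(\Phi_t(x))\le\psi(x)-2\eta\rho\|x\|^2\le(1+\beta)\psi(x),\qquad\beta:=4\eta\rho/L_- .
\]
Since $u^{t+1}=\Phi_t\circ u^t$, the numbers $m_t:=\int\min\{\psi(u^t),0\}\,d\mu$ satisfy $m_{t+1}\le(1+\beta)m_t$ for $t\ge t_0$.

By Proposition~\ref{prop:map}, $u^{t_0}$ is the image of $u^0$ under a homeomorphism of $\R^n$. Its law therefore gives positive mass to $\{\psi<0\}$. Hence $m_{t_0}<0$ and $m_t\to-\infty$. This contradicts $m_t\ge-\frac12L_-\|u^t\|^2=-\frac12nL_-$, and completes the proof.
\end{proof}

\subsection{Finitely many columns}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm (i)--(iii)}]
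Let $c_0,\epsilon,\theta$ be the constants of Theorem~\ref{thm:KL} for $v=F^*$.

\emph{Step 1: a time that works for all stepsizes.}
The map $u^0(x)=x$ on $(\R^n,\nu)$ is an admissible frame with full support. Regard $\F(u^t)$ as a function of the sequence $\{L_k\}$, which ranges over the compact product space $[L_-,L_+]^{\mathbb N}$. These functions are continuous by Lemma~\ref{lem:step}(iii), and they decrease pointwise to $F^*$ by Theorem~\ref{thm:inf}. By Dini's theorem, there is $t_1$ such that $\F(u^{t_1})\le F^*+\epsilon/2$ for every sequence $\{L_k\}$. Choose $\delta>0$ with
\[
\lambda\sqrt n\,\Gamma^{t_1}\delta\le\min\{\epsilon/2,\ \bar F-\F(u^0)\}.
\]

\emph{Step 2: comparison with the algorithm.}
Let $\nu_r$ be the empirical distribution of the columns of $\sqrt r\,RQ^0$, and suppose that $d_W(\nu_r,\nu)\le\delta$. An optimal coupling gives a probability measure on $\{1,\dots,r\}\times\R^n$ whose marginals are the uniform measure and $\nu$. On this space, the frames $(j,x)\mapsto\sqrt r\,RQ^0e_j$ and $(j,x)\mapsto x$ are at distance $d_W(\nu_r,\nu)$. Both are admissible, by \eqref{Flip}.

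Run \eqref{L2step} from these two frames with the same parameters $\{L_k\}$. By \eqref{invariance}, the first run reproduces \eqref{alg} and the second reproduces Step 1. So Lemma~\ref{lem:step}(iii) and \eqref{Flip} give
\begin{equation}\label{track}
|F_r(Q^t)-\F(u^t)|\le\lambda\sqrt n\,\Gamma^t\,d_W(\nu_r,\nu)\quad\mbox{for all }t.
\end{equation}
In particular, $F_r(Q^{t_1})\le F^*+\epsilon$. This holds for all sequences $\{L_k\}$ at once, so it does not matter that the algorithm may choose them adaptively.

\emph{Step 3: the probability.}
The matrix $RQ^0$ is uniformly distributed on $\mathcal V:=\{U\in\R^{n\times r}:UU^T=I\}$. We may thus take it to be $(ZZ^T)^{-1/2}Z$, where $Z$ is a standard Gaussian $n\times r$ matrix. This is the point of $\mathcal V$ nearest to $Z/\sqrt r$. If $\hat\nu_r$ is the empirical distribution of the columns of $Z$, then
\[
d_W(\nu_r,\nu)\le d(Z/\sqrt r,\mathcal V)+d_W(\hat\nu_r,\nu)=\|(ZZ^T/r)^{1/2}-I\|+d_W(\hat\nu_r,\nu).
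\]
The middle expression is a $(2/\sqrt r)$-Lipschitz function of $Z$. By the law of large numbers it tends to zero in probability, so its median is at most $\delta/2$ for all $r\ge r_1$, say. For such $r$, Gaussian concentration gives $d_W(\nu_r,\nu)\le\delta$ with probability at least $1-e^{-r\delta^2/32}$.

\emph{Step 4: convergence.}
On this event, \eqref{rates} holds for $t\ge t_1$, with $\Delta_t=F_r(Q^t)-F^*$ and $s_t=\|Q^{t+1}-Q^t\|$. Hence $\Delta_t\to0$, the iterates converge to some $Q^*$, and $\|Q^t-Q^*\|\le c_2\Delta_t^{1-\theta}$. If $\theta=\frac12$, then $\Delta_t$ decreases geometrically. If $\theta>\frac12$ and $\Delta_{t+1}>0$, convexity gives
\[
\Delta_{t+1}^{1-2\theta}-\Delta_t^{1-2\theta}\ge(2\theta-1)\Delta_t^{-2\theta}(\Delta_t-\Delta_{t+1})\ge(2\theta-1)c_1,
\]
which yields the rate in (i) with $\alpha=(1-\theta)/(2\theta-1)$. Every step has length at most $(\bar F/a)^{1/2}$, so the initial iterations are absorbed into $c'$. None of these constants depends on $r$. This proves (i), and (ii) follows from \eqref{Fstar}.

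\emph{Step 5: the certificate.}
Let $U=RQ^*$, with columns $u_j$, and take $\Sigma$ from \eqref{dual}. The function $\phi(x)=f(x)-\frac12x^T\Sigma x$ is nonnegative, and $\sum_j\phi(u_j)=F^*-\frac12\tr\Sigma=0$. So each $u_j$ minimizes $\phi$, which gives $W=\Sigma U$. In the setting of (iii), it follows that
\[
\Sigma=WU^T=G^{1/2}(X-\Proj_{D_r}(X))X^TG^{-1/2},\quad\mbox{that is,}\quad M=-G^{-1/2}\Sigma G^{-1/2}.
\]
Thus $M$ is symmetric and $\langle M,G\rangle=-2F^*<0$. For $x\in K$ we have $f(G^{-1/2}x)=0$, so \eqref{dual} gives $x^TMx\ge0$.
\end{proof}

\begin{remark}
The lower bound on $L_t$ matters only during the first $t_1$ iterations. By Theorem~\ref{thm:KL}, no $F_r$ has a stationary value in $(F^*,F^*+\epsilon]$. One may therefore restart ${\sf SpFeas}_{{\rm DC}_{\sf ls}}$ at $Q^{t_1}$ with arbitrary parameters, including a nonmonotone linesearch. Its accumulation points are stationary by \cite[Theorem 1]{CPTZ} and have value at most $F_r(Q^{t_1})$, so they are global minimizers.
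\end{remark}

\subsection{Linear convergence for almost every matrix}

For the last statement we use \cite[Theorem 5]{CPTZ}, which reads as follows in our setting. The function $F_r$ has KL exponent $\frac12$ at a solution $Q$ provided that
\begin{equation}\label{linreg}
Z\in N_{D_r}(BQ),\quad S=S^T,\quad B^TZ+QS=0\qquad\Longrightarrow\qquad Z=0,\quad S=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm (iv)}]
By Sard's theorem, almost every positive semidefinite $G$ is nonsingular and is a regular value of the restriction of $X\mapsto XX^T$ to each of the finitely many coordinate subspaces of $\R^{n\times r_0}$. Let such a $G$ be completely positive. We verify \eqref{linreg} at every zero $Q$ of $F_{r_0}$.

Put $X:=B_0Q\ge0$, and let $Z$ and $S$ satisfy the hypothesis of \eqref{linreg}. Then $X^TZ=-S$ is symmetric. Multiplying by $X$ gives $GZ=XZ^TX$, so $Z=\Lambda X$ with $\Lambda:=G^{-1}XZ^T$. Since $X^T\Lambda X$ is symmetric and $X$ has full row rank, $\Lambda$ is symmetric. As a normal vector to the orthant, $Z$ vanishes on the support of $X$. Hence every matrix $E$ supported there satisfies
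\[
\langle\Lambda,XE^T+EX^T\rangle=2\langle Z,E\rangle=0 .
\]
Because $G$ is a regular value, the matrices $XE^T+EX^T$ fill the space of symmetric matrices. So $\Lambda=0$, and then $Z=0$ and $S=0$.

We may thus take $\theta=\frac12$ in Theorem~\ref{thm:KL} for $v=F^*=0$, and Step 4 above gives the linear rate.
\end{proof}

\section{Limits of the result}\label{sec6}

In this section, $K=\R^n_+$. The exponential form of the failure probability cannot be improved. For $n=1$ and $G=1$, the row $BQ^0$ is entrywise negative with probability $2^{-r}$, and then the algorithm never moves.

\subsection{The role of the initial point}

The algorithm in that example is stuck at a global maximizer. The next proposition gives a less trivial obstruction, with a small objective value, that no number of columns removes.

\begin{proposition}[{\bf Spurious local minimizers for every $r$}]\label{prop:spur}
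There is a $6\times6$ matrix $G$ of completely positive rank at most $6$ such that, for every $r\ge6$, the function $F_r$ has a local minimizer with value in $(0,\frac1{800}\tr G)$.
\end{proposition}
\begin{proof}
Let $A\in\R^{6\times3}$ have the rows $(3e_i+2e_j)^T$, $i\ne j$. Let $p_1,p_2,p_3$ be the permutations of $p_1=(30,-1,-1)^T$, and let $q_1,q_2,q_3$ be those of $(3,3,-2)^T$. With $J$ the all-ones matrix, put
\[
P:=\sum_ip_ip_i^T=961I-59J=\frac{59}3\sum_iq_iq_i^T+\frac{1408}3I,\qquad G:=APA^T .
\]
Since $Aq_i\ge0$ and $Ae_i\ge0$, the matrix $G$ has a nonnegative factor with six columns. Its trace is $66108$.

As $A$ is injective, the matrices $BQ$ with $Q\in C_r$ are exactly the matrices $A\Xi$ with $\Xi\in\R^{3\times r}$ and $\Xi\Xi^T=P$, and $\Xi$ depends continuously on $Q$. Set $S:=\frac{25}{31}(I-\frac{15}{14}J)$, so that $\langle S,P\rangle=150$. In terms of the columns $\xi_j$ of $\Xi$,
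\[
F_r(Q)=75+\sum_{j=1}^r\varphi(\xi_j),\qquad\varphi(\xi):=\tfrac12\|\min\{A\xi,0\}\|^2-\tfrac12\xi^TS\xi .
\]
The entries of $Ap_1$ are $88,88,57,57,-5,-5$. So on an open cone containing $p_1$,
\[
\varphi(\xi)=\tfrac12\xi^T(N-S)\xi,\qquad N:=\begin{bmatrix}0&0&0\\0&13&12\\0&12&13\end{bmatrix}.
\]
We have $Np_1=Sp_1=(0,-25,-25)^T$. The vector $(0,1,-1)^T$ is an eigenvector of $N-S$ with eigenvalue $6/31$, and $\tr(N-S)>26$. Hence $N-S\succeq0$. Thus $\varphi$ vanishes on the open ray through $p_1$ and is nonnegative near it. By symmetry, the same holds for $p_2$ and $p_3$. The matrix $\Xi$ whose columns are $p_1$, $p_2$ and $r-2$ copies of $p_3/\sqrt{r-2}$ therefore gives a local minimizer, with value $75$.
\end{proof}

\begin{remark}
Extra columns do not help the deterministic initialization in \cite[Section 6.1]{CPTZ}. There $Q^0=I$, and $B$ is obtained from a square factor by splitting one column into equal parts, so $B$ has at most $n$ distinct columns. Our proof that $u^+=\Phi\circ u$ uses only $Y=HO$ with $H\succeq0$, and so applies to every stepsize. For nonsingular $G$, equal columns of $BQ^t$ therefore stay equal in exact arithmetic. This initialization can thus succeed only if the completely positive rank of $G$ is $n$, whatever the value of $r$.
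\end{remark}

\subsection{Matrices on the boundary}

The iteration counts in \cite[Table 4]{CPTZ} grow as $G$ approaches the boundary of the completely positive cone. In line with this, the exceptional set in Theorem~\ref{thm:main}(iv) cannot be dropped.

\begin{proposition}
If $G$ is positive definite and lies on the boundary of the completely positive cone, then the conclusion of Theorem~\ref{thm:main}{\rm (iv)} fails for $G$.
\end{proposition}
\begin{proof}
Suppose that it holds, and fix a constant stepsize. Then $F_r(Q^t)\le\frac\lambda2(c'\sigma^t)^2$ with probability tending to one. Letting $r\to\infty$ in \eqref{track} gives the same bound for $\F(u^t)$, where $u^0$ is the Gaussian frame. By \eqref{fprop}, the numbers $\epsilon_t:=\|Y_t-I\|$ are then summable.

On the open cone $\mathcal O:=\{x:G^{1/2}x>0\}$, the map $\Phi_t$ is linear, with matrix
\[
N_t=I+U_t(I+H_t)^{-1}(O_t-H_t)U_t^* .
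\]
Since $\|H_t-I\|=\|Y_t-O_t\|\le\epsilon_t$, we have $\|N_t-I\|\le3\epsilon_t$. Fix a closed ball in $\mathcal O$. For large $t_0$, the products $N_t\cdots N_{t_0}$ keep this ball in $\mathcal O$ and converge to an invertible matrix $N_\infty$. Hence $u^\infty=N_\infty u^{t_0}$ wherever $u^{t_0}$ lies in the ball. As the law of $u^{t_0}$ has full support, the support of the law of $y:=G^{1/2}u^\infty$ has nonempty interior.

Now $y\ge0$ almost surely, because $\F(u^\infty)=0$, and $\int yy^T\,d\nu=G$. Since $G$ is on the boundary, there is a nonzero copositive matrix $M$ with $\langle M,G\rangle=0$. Its quadratic form must vanish on the support of $y$, and hence on an open set. This is a contradiction.
\end{proof}

\section{Conclusion and future work}

We have shown that the split feasibility algorithm of \cite{CPTZ}, run with enough columns from a random initial point and with stepsizes satisfying \eqref{step}, factorizes any given completely positive matrix with high probability. For any other positive definite matrix, it produces a certificate that no factorization exists.

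Three questions remain open. First, our threshold $r_1$ comes from a compactness argument. We do not know whether it can be bounded in terms of $n$ and the ratios $L_\pm/\lambda$ alone, and our theorem does not explain why $r=1.5n$ suffices for the random matrices in \cite{CPTZ}. Second, we do not know whether the linear rate holds at every interior point of the cone. Third, the uniformly sparse factorization of \cite[Section 7]{CPTZ}, with extra columns allowed, corresponds to the nonconvex cone of sparse vectors. The column maps are then discontinuous and need not be surjective, so the proof of Theorem~\ref{thm:inf} does not apply.

\end{document}
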